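# The Exact Degradation Law of Generative Filtering in a High-Dimensional Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Filtering updates an ensemble of $S$ posterior samples by resampling it when data arrive and then applying $m$ Markov chain steps to every member. The moves are meant to repair the damage done by resampling. We determine how much they repair for a $d$-dimensional normal mean with a flat prior and random walk Metropolis moves. We let $d\to\infty$ with $S\ge d^2$, a sample size $t\gg d$ throughout the stream, and $mt=o(d^2/\log d)$. We assume that $2\kappa mt\log S/d^2$ has a finite limit $s$, where $\kappa$ is the speed of the Metropolis chain. After an initial transient, the ratio of ensemble variance to posterior variance, averaged over coordinates and over one relaxation time of the chain, converges to an explicit function $v(s)$. This function equals one exactly when $s\ge1$ and behaves as $\sqrt{6s}$ near zero. It also gives the error of the ensemble mean and the loss in predictive log score. The law is the same for Prior-Proposal-Recursive Bayes and for multinomial, residual and stratified resampling. Neither the one-step effective sample size nor the number of unique values reveals the loss. If resampling is omitted, one Metropolis step per observation makes the variance ratio tend to one and the error of the mean tend to zero.

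## 1 Introduction

When data arrive in a stream, a sample from the current posterior distribution is a natural starting point for sampling the next one. One can resample its members according to the likelihood of the new data, or move them with a Markov chain. The resample-move algorithm does both (Gilks and Berzuini, 2001; Chopin, 2002). So does Generative Filtering (Taylor, Kaplan and Betancourt, 2023), which allows a general filtering step in place of importance resampling.

Taylor et al. (2023) make two arguments for the combination. The moves prevent the degradation seen under filtering alone, and the filter reduces the number of moves required. They expect the largest saving when the Markov kernel mixes slowly. Their theorems compare upper bounds under an assumption that the filter is consistent, which leaves open what happens to a finite ensemble that is filtered many times per relaxation time of the kernel.

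The theory of sequential Monte Carlo approaches this question from two sides. A single importance sampling step collapses when its target is too far from its proposal (Bengtsson, Bickel and Li, 2008; Chatterjee and Diaconis, 2018). A sequence of small steps is stable when the kernel mixes well between them (Beskos, Crisan and Jasra, 2014; Marion, Mathews and Schmidler, 2023; Le Fay, Chopin and Vihola, 2026). Golowich et al. (2026) give sufficient ensemble sizes in terms of divergences, without mixing assumptions. Closest to our setting, Surace, Kutschireiter and Pfister (2019) use scaling arguments and experiments to compare weighted and unweighted filters in continuous time. To our knowledge, no earlier result gives the limiting error of a resample-move algorithm whose updates are small, whose kernel is slow, and whose ensemble is too small to be accurate.

In this paper we obtain that error in closed form for a normal mean of growing dimension. In Section 2 we define the model and our measures of degradation. In Section 3 we state the limit law, compare it with the behavior of moves alone, and derive the required number of moves. In this model the filter can destroy an ensemble that the moves alone would have kept accurate. All proofs are in the appendix.

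The proof views the finite ensemble as a barrier that removes lineages of frequency below $1/S$. This idea comes from the study of branching systems with selection (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). Here the direction of selection is random and changes continually, and the speed of the barrier has to be identified by a different argument. We first recall the algorithms.

### 1.1 Sequential Markov Chain Monte Carlo

Write $\pi_t$ for the posterior of $\theta$ given $y_1,\dots,y_t$, and let $T_t$ be a Markov kernel that preserves $\pi_t$. When $y_t$ arrives, Sequential MCMC (SMCMC; Yang and Dunson, 2013) applies $T_t$ independently $m$ times to each of the $S$ current samples. Our parameter does not grow with $t$, so no jumping kernel is needed.

### 1.2 Prior-Proposal-Recursive Bayes and Generative Filtering

Let $w_i$ be the likelihood of $y_t$ at the $i$th current sample, and let $A$ be the distribution on $\{1,\dots,S\}$ proportional to these weights. A *filter* selects $S$ indices whose empirical distribution $\hat A$ approximates $A$.

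Prior-Proposal-Recursive Bayes (PPRB; Hooten, Johnson and Brost, 2021) starts from a uniform index. At index $i$ it proposes a uniform index $j$ and accepts it with probability $\min(1,w_j/w_i)$. It retains $S$ consecutive states, possibly after a burn-in of fixed length.

A Generative Filtering update applies a filter and then runs $T_t$ independently $m$ times from each selected sample.

## 2 Filtering Degradation

Let $y_1,y_2,\dots$ be independent $N(\theta,\mathbf I_d)$ vectors. Under a flat prior, $\pi_t=N(\bar y_t,\mathbf I_d/t)$. Our results hold for every value of the true mean. The stream starts at time $n$ from $S$ independent draws from $\pi_n$.

The kernel $T_t$ is random walk Metropolis with $N(0,c^2\mathbf I_d/(dt))$ increments, for a fixed $c>0$. The proposal covariance is thus $c^2/d$ times the posterior covariance, as in the Gaussian simulation of Taylor et al. (2023). Put
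$$\kappa=2c^2\Phi(-c/2),\qquad I=\frac{d^2}{2\kappa mt},$$
where $\Phi$ is the standard normal distribution function. The constant $\kappa$ is the diffusion speed of Roberts, Gelman and Gilks (1997). We call $d/\kappa$ Metropolis steps, or $d/(\kappa m)$ updates, one *relaxation time*. Each observation carries about $d/(2t)$ nats of information on $\theta$, so $I$ is the information received per relaxation time.

Let $\theta_t^1,\dots,\theta_t^S$ be the ensemble after update $t$, with mean $\bar\theta_t$. We measure degradation by
$$V_t=\frac{t}{dS}\sum_{i=1}^S|\theta_t^i-\bar\theta_t|^2,\qquad B_t=\frac td\,|\bar\theta_t-\bar y_t|^2,\qquad D_t=\log\frac{p(y_t\mid y_{1:(t-1)})}{S^{-1}\sum_i p(y_t\mid\theta_{t-1}^i)} .$$
The first is the ratio of ensemble variance to posterior variance, and the second is the squared error of the ensemble mean in units of posterior variance. Both are averaged over coordinates. The third is the loss in predictive log score.

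We require only that the filter work well when the weights are moderate.

**Definition 2.1.** Let $\vartheta=\exp\sqrt{\log S}$ and $\beta=2\vartheta^2/S$. A filter is *admissible* if, whenever $\max_i w_i\le\vartheta\min_i w_i$, every nonnegative function $f$ of the index satisfies
$$|E\hat Af-Af|\le\beta Af,\qquad E(\hat Af-Af)^2\le\beta A(f^2).$$

**Lemma 2.1.** *PPRB and multinomial, residual and stratified resampling are admissible.*

*Proof.* Appendix B.1.

### 2.1 The Source of Degradation

The following account is heuristic and is not used in the proofs. Over the next $\ell$ relaxation times, the data favor samples that lie far out in one random direction. The ensemble at the end of that period therefore descends from a tail of the present ensemble. If the ensemble persistently lacks a fraction $q$ of the posterior variance, this tail has probability about $e^{-IJ_q(\ell)}$, where
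$$J_q(\ell)=q\ell+1-e^{-\ell}-2q(e^{\ell}-1).$$
A tail of probability below $1/S$ is empty. On the other hand, if the tail were well populated at every lag, no variance would be lost. This suggests that $q$ adjusts until $\sup_\ell J_q(\ell)=\log S/I$.

## 3 Generative Filtering in High Dimension

Define $\psi(q)=\sup_{\ell\ge0}J_q(\ell)$ for $0\le q\le1$. For $0<q<1$ the function $J_q$ is strictly concave, with maximum at $\ell=-\log(1-\gamma)$, where $\gamma\in(0,1)$ solves $q=(1-\gamma)^2/(1+\gamma)$. Also $J_q(\ell)$ is strictly decreasing in $q$ for $\ell>0$. Hence $\psi$ decreases continuously and strictly from $\psi(0)=1$ to $\psi(1)=0$.

Set $v(s)=1-\psi^{-1}(s)$ for $0\le s\le1$, and $v(s)=1$ for $s>1$. On $(0,1)$ this curve has the parametric form
$$s=\frac{\gamma(3\gamma-1)-(1-\gamma)^2\log(1-\gamma)}{1+\gamma},\qquad v=\frac{\gamma(3-\gamma)}{1+\gamma},\qquad 0<\gamma<1. \tag{1}$$
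Expansion gives $v(s)\sim\sqrt{6s}$ as $s\downarrow0$, and $1-v(s)\sim(1-s)^2/8$ as $s\uparrow1$. Some rounded values follow.

| $s$ | 0.0036 | 0.014 | 0.052 | 0.111 | 0.282 | 0.392 | 0.817 | 1 |
|---|---|---|---|---|---|---|---|---|
| $v(s)$ | 0.14 | 0.26 | 0.47 | 0.62 | 0.83 | 0.90 | 0.99 | 1 |

### 3.1 Convergence Results

All limits are taken as $d\to\infty$, with $n$, $t$, $m\ge1$ and $S$ depending on $d$.

**Theorem 3.1.** *Run Generative Filtering with an admissible filter on the model of Section 2. Assume the following conditions:*

1. *(Small updates) $d/n\to0$.*
2. *(Elapsed time) $(t-n)m/d\to\infty$.*
3. *(Slow moves) $I/\log d\to\infty$.*
4. *(Ensemble size) $S\ge d^2$ and $\log S/I\to s\in[0,\infty)$.*

*Let $L$ be an integer such that $Lm/d$ has a finite positive limit. Then, in probability,*
$$\frac1L\sum_{i=t}^{t+L-1}V_i\to v(s),\qquad \frac1L\sum_{i=t}^{t+L-1}B_i\to1-v(s),\qquad \frac{2t}{dL}\sum_{i=t+1}^{t+L}D_i\to1-v(s).$$

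*Proof.* Appendix B.5.

The loss persists over periods in which the posterior changes substantially.

**Corollary 3.1.** *Suppose that conditions 1, 3 and 4 hold at $t=n$, and fix $a>1$. Then the average of $V_i$ over $n\le i<an$ converges in probability to $(a-1)^{-1}\int_1^av(sx)\,dx$.*

The ensemble also passes continually through a bottleneck of ancestors.

**Corollary 3.2.** *Assume the conditions of Theorem 3.1 with $0<s<1$, let $\gamma$ solve (1), and put $\ell^*=-\log(1-\gamma)$. Fix $\varepsilon>0$. With probability tending to one, a fraction at least $1-\varepsilon$ of the ensemble at time $t$ descends from at most $S^\varepsilon$ members of the ensemble at time $t-\lceil\ell^*d/(\kappa m)\rceil$.*

*Proofs.* Appendix B.5.

#### 3.1.1 Comparison with SMCMC

**Theorem 3.2.** *Run SMCMC on the model of Section 2. If $d/n\to0$, $t\ge n$, $mt\le d^2$, $S\to\infty$ and $\log S=o(d)$, then $V_t\to1$ and $B_t\to0$ in probability.*

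*Proof.* Appendix B.2.

For example, let $n=\lceil d^{3/2}\rceil$, $t=2n$ and $S=d^{10}$. SMCMC has $V_t\to1$ with $m=1$. Generative Filtering has an average variance ratio tending to zero for every $m=o(\sqrt d/\log d)$.

*Remark.* This does not contradict the comparison theorems of Taylor et al. (2023), whose assumptions fail here. Random walk Metropolis on $\mathbb R^d$ is not uniformly ergodic, and filtering a given finite ensemble cannot approximate a continuous posterior in total variation. Our results show that the ranking of the two methods can reverse without those assumptions.

### 3.2 The Required Number of Transition Steps

Suppose that conditions 1 and 2 hold, $\log S/\log d\to\infty$ and $t\log S=o(d^2)$. By Theorem 3.1, Generative Filtering retains a fraction $v_0\in(0,1]$ of the posterior variance when
$$m\sim\psi(1-v_0)\,\frac{d^2}{2\kappa t\log S}.$$
It retains strictly less if $m$ is reduced by a constant factor. Doubling $m$ has the same effect as squaring $S$, so additional parallel chains are a poor substitute for longer ones. The proposal scale enters only through $\kappa$, which is largest at the familiar value $c\approx2.38$.

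### 3.3 Diagnostic Considerations

Degradation is commonly monitored through the weights or through the number of unique values. Both look satisfactory even when $v(s)=0$.

**Theorem 3.3.** *Under the conditions of Theorem 3.1, the weights at update $t$ satisfy $(\sum_iw_i)^2/(S\sum_iw_i^2)\to1$ in probability. The proportion of unique values after that update is at least $1-\{1-2\Phi(-c/2)\}^m-o_P(1)$.*

*Proof.* Appendix B.2.

## 4 Discussion

We have found the limiting degradation of Generative Filtering for a high-dimensional normal mean with slow Metropolis moves. Each filtering step is mild, yet their cumulative effect removes a definite fraction of the posterior variance unless $\log S$ reaches the information received per relaxation time. Residual and stratified resampling do not change this fraction.

The results have limits. They concern one model and one kernel, with filtering at every observation. Local asymptotic normality suggests the same law for other regular models with well-preconditioned moves, but we have not proved this. Theorem 3.1 concerns short time averages and makes no claim about $V_t$ at a single time. Theorem 3.2 concerns coordinate averages of means and variances, and does not assert that SMCMC approximates the joint posterior. We give no rates of convergence and report no simulations.

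## Appendix A. Algorithm Specifications

The vectors $\xi_i=\sqrt{(i-1)/i}\,(y_i-\bar y_{i-1})$ are independent standard normal, whatever the true mean. Represent a sample $\theta$ at time $i$ by the *particle* $u=\sqrt i(\theta-\bar y_i)$. The initial particles are independent standard normal and independent of the $\xi_i$. The kernel becomes $P$, random walk Metropolis for $N(0,\mathbf I_d)$ with $N(0,c^2\mathbf I_d/d)$ increments.

When $y_i$ arrives, put $\alpha=1/(i-1)$ and $b=\sqrt{\alpha(1+\alpha)}\,\xi_i$. The log ratio of a particle's likelihood to the true predictive density is
$$g(u)=b\cdot u-\tfrac\alpha2|u|^2-\tfrac\alpha2|\xi_i|^2+\tfrac d2\log(1+\alpha),\qquad Ee^{g(u)}=1,$$
and its coordinates change to
$$Fu=\sqrt{1+\alpha}\,u-b/\sqrt{1+\alpha}.$$
In particular, the particles at any time are independent of later $\xi_i$.

We number individual Metropolis *steps* by integers $j$, with step $0$ the last step of update $t$. If an observation arrives just before step $j$, that step includes the filter, and we denote the above quantities by $\alpha_j,b_j,g_j,F_j$. Otherwise $\alpha_j$, $b_j$ and $g_j$ vanish and $F_j$ is the identity. Let $\hat\pi_j$ be the empirical measure after step $j$, and define
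$$R_0=1,\qquad R_j/R_{j-1}=\hat\pi_{j-1}(e^{g_j}),\qquad z_j=I^{-1}\log R_j,\qquad \Gamma_j\varphi(u)=e^{g_j(u)}(P\varphi)(F_ju).$$
The same notation applies when $\varphi$ also depends on a particle's ancestors.

We replace the filter by multinomial resampling whenever the weight ratio exceeds $\vartheta$. Lemma B.2 shows that, with probability tending to one, this replacement is never made.

Condition on all the data and on the algorithm through step $j-1$. Then $R_j$ is known. For $\varphi\ge0$, put $X=R_j\hat\pi_j\varphi$ and $X_0=R_{j-1}\hat\pi_{j-1}\Gamma_j\varphi$. Definition 2.1 and the independence of the moves give
$$|EX-X_0|\le\beta X_0,\qquad E(X-X_0)^2\le3\beta R_j\|\varphi\|_\infty X_0. \tag{2}$$
Indeed, the filter contributes at most $\beta R_j\|\varphi\|_\infty X_0$ to the second moment, and the moves contribute at most $(1+\beta)S^{-1}R_j\|\varphi\|_\infty X_0$. This is the usual Feynman–Kac decomposition (Del Moral, 2004), with an allowance for bias.

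## Appendix B. Theorems and Proofs

Write $\eta=\kappa/d$, $\rho=e^{-\eta/2}$ and $\Sigma(\varepsilon)=\{u:\,||u|^2-d|\le\varepsilon d\}$. "With high probability" means with probability tending to one. The conditions of Theorem 3.1 imply
$$I=o(d),\qquad \log S=o(d),\qquad m\eta\to0,\qquad mt=o(d^2),\qquad d\beta\to0,\qquad \beta S=e^{o(I)}.$$

We use two standard facts about a standard normal vector. A $1$-Lipschitz function of it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 5.6). The $L^p$ norm of a polynomial of degree two in it is at most a constant, depending only on $p$, times its $L^2$ norm (Janson, 1997, Theorem 5.10).

### B.1 The Filter and the Transition Kernel

*Proof of Lemma 2.1.* The three resampling schemes are unbiased and have variance at most $\operatorname{Var}_A(f)/S$ (Douc et al., 2005).

The PPRB transition matrix $\Pi$ is $A$-reversible and satisfies $\Pi(i,j)\ge A(j)/\vartheta$. It therefore contracts functions of $A$-mean zero by the factor $1-1/\vartheta$, both in supremum norm and in $L^2(A)$. The uniform initial law has density at most $\vartheta$ with respect to $A$. By reversibility, the density after $k$ steps is within $\vartheta(1-1/\vartheta)^k$ of one. Summing over $k$ gives the first inequality.

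At stationarity the mean square error is at most $2\vartheta\operatorname{Var}_A(f)/S$. The initial law multiplies this by at most $\vartheta$. ∎

**Lemma B.1.** *Let $u'\sim P(u,\cdot)$.*

*(a) If $|u|^2/d\to1$, the acceptance probability tends to $2\Phi(-c/2)$, and $E(u'-u)=-(1+o(1))\eta u/2$ with a scalar error term. If also $I=o(d)$, $|W|^2=O(I)$ and $W\cdot u=O(I)$, then*
$$\log Ee^{W\cdot u'}=\rho\,W\cdot u+\tfrac\eta2|W|^2+o(\eta I).$$

*(b) For $0<\varepsilon<1/4$ there are $\lambda,c_0>0$ such that $H(u)=e^{-\lambda\varepsilon d/2}\cosh\{\lambda(|u|^2-d)\}$ satisfies $PH\le(1-c_0)H+1$ on $\Sigma(2\varepsilon)$ for large $d$.*

*Proof.* The computation follows Roberts et al. (1997) and Christensen et al. (2005). Let $\zeta$ be the proposed increment and $Z=u\cdot\zeta+|\zeta|^2/2$. The acceptance probability given $\zeta$ is $\chi=\min(1,e^{-Z})$.

If $|u|^2/d\to x>0$, then $Z$ converges in law to $N(c^2/2,c^2x)$, with bounded exponential moments. The limiting density satisfies $p(-z)=e^{-z/x}p(z)$. Hence
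$$E(|u'|^2-|u|^2)=2E(\chi Z)\to2\int_0^\infty z(e^{-z}-e^{-z/x})p(z)\,dz,$$
which has the sign of $1-x$.

For small $\lambda$, it follows that $P$ contracts $e^{\pm\lambda(|u|^2-d)}$ by a fixed factor where $\pm(|u|^2-d)\in[\varepsilon d/4,2\varepsilon d]$. Elsewhere in $\Sigma(2\varepsilon)$, the corresponding term of $PH$ is $O(e^{-\lambda\varepsilon d/4})$. This proves (b).

At $x=1$ we have $E\chi\to2\Phi(-c/2)$ and $E(\chi Z)\to0$, so $E(\chi\,u\cdot\zeta)\to-\kappa/2$. By symmetry $E(u'-u)$ is parallel to $u$, which gives the mean.

For a unit vector $e\perp u$, the variable $\sqrt d\,e\cdot\zeta$ is asymptotically independent of $Z$, so $E\{\chi(e\cdot\zeta)^2\}=\eta(1+o(1))$. The component of $W$ along $u$ has squared length $O(I^2/d)=o(I)$. Thus $E\{W\cdot(u'-u)\}^2=\eta|W|^2+o(\eta I)$. Finally, $W\cdot\zeta$ is normal with variance $O(I/d)$, so higher-order terms contribute $O((I/d)^{3/2})=o(\eta I)$. ∎

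### B.2 The Radius of the Particles

**Lemma B.2.** *Suppose that $d/n\to0$, $mt\le d^2$ and $\log S=o(d)$. For Generative Filtering, suppose also that $S\ge d^2$. Fix $0<\varepsilon<1/4$.*

*(a) With high probability, from the start through step $d^2$, all particles of either algorithm lie in $\Sigma(\varepsilon)$ and the replacement of Appendix A is never made.*

*(b) Let $u\in\Sigma(\varepsilon/2)$. Consider the mass that $\Gamma_{j+1}\cdots\Gamma_l$ gives to paths from $u$ that first leave $\Sigma(\varepsilon)$ at step $l$. Its expectation, restricted to the event that all the $\xi$ involved satisfy $|\xi|^2\le2d$, is at most $e^{-c_1d}$ for large $d$, where $c_1=c_1(\varepsilon)>0$.*

*Proof.* The probability that some $|\xi|^2$ exceeds $2d$ is exponentially small. We insert the indicators of $|\xi|^2\le2d$ in all expectations. Since $\alpha d\le d/n\to0$, the map $F$ then sends $\Sigma(\varepsilon)$ into $\Sigma(2\varepsilon)$.

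While the particles lie in $\Sigma(\varepsilon)$, each of $g(u)$, $g(u)-\hat\pi g$ and $|Fu|^2-|u|^2$ is a linear function of $\xi$ with variance $O(\alpha d)$, plus a term $O(\alpha d)$. Lemma B.1(b) therefore gives
$$E\{\omega(u)\,PH(Fu)\}\le(1+o(1))\{(1-c_0)H(u)+1\}$$
for $\omega=1$, $\omega=e^g$ and $\omega=e^{g-\hat\pi g}$. These choices cover SMCMC, the kernels $\Gamma_j$ and Generative Filtering, respectively. In the last case, Jensen's inequality bounds the expected number of copies of $u$ by $(1+\beta)e^{g(u)-\hat\pi g}$.

With high probability the initial particles lie in $\Sigma(\varepsilon/2)$, where $H\le1$. By induction, the expectation of $\hat\pi_jH$ on the event of no earlier exit is bounded. The same holds for the integral of $H$ against the path mass in (b). Outside $\Sigma(\varepsilon)$ we have $H\ge e^{\lambda\varepsilon d/2}/2$. This proves (b), and bounds the probability of any exit by $O(d^2Se^{-\lambda\varepsilon d/2})\to0$.

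For a particle in $\Sigma(\varepsilon)$, the probability that $|b\cdot u|>\sqrt{\log S}/4$ is at most $S^{-3}$ for large $d$, because $\alpha d\to0$. A union bound over particles and steps shows that the weight ratio stays below $\vartheta$. ∎

*Proof of Theorem 3.2.* Lemma B.2 remains true when $\varepsilon\to0$ slowly. Hence $V_t+B_t=\hat\pi_0(|u|^2)/d\to1$.

Let $Y$ be the inner product of two SMCMC particles, and take expectations on the event of no earlier exit. An arrival changes $Y$ by a centered term of variance $O(\alpha d)$ and a term $O(\alpha d)$. As $|Y|\le2d$, this increases $EY^2$ by at most $o(d)$. By Lemma B.1(a), a Metropolis step multiplies the conditional mean of $Y$ by $1-\eta+o(\eta)$, and it has conditional variance $O(1)$.

Thus $EY_j^2\le(1-\eta)EY_{j-1}^2+o(d)$. Initially $EY^2=d$, so $EY_j^2=o(d^2)$ throughout. Now $dB_t$ is the average of all $S^2$ inner products, and $S\to\infty$. Hence $B_t\to0$. ∎

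*Proof of Theorem 3.3.* By Jensen's inequality, $1\le\hat\pi(e^{2g})/\hat\pi(e^g)^2\le\hat\pi(e^{2(g-\hat\pi g)})$. When the particles lie in $\Sigma(\varepsilon)$, the last quantity has conditional expectation $1+o(1)$. This gives the first claim.

Given the filtered ensemble, the chains are independent, and each rejects all $m$ proposals with probability $\{1-2\Phi(-c/2)\}^m+o(1)$. Chains that accept a proposal end at almost surely distinct values. Chebyshev's inequality gives the second claim. ∎

### B.3 The Expected Mass of Descendants

From now on assume the conditions of Theorem 3.1. Fix $M$ and restrict all step indices to the *window* $|j|\eta\le M$. By condition 2, the window lies after the start of the stream. It contains $O(d)$ steps. By condition 3, we may take union bounds over polynomially many events whose probabilities are exponentially small in $I$. Error terms are uniform over the window.

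Choose $\delta=\delta_d\to0$ slowly enough that, with high probability, all particles lie in $\Sigma(\delta/2)$, and that Lemma B.2(b) holds with $\varepsilon=\delta$ and $c_1(\delta)d/I\to\infty$.

The window contains $o(t)$ observations, so $\alpha_jd=2m\eta I(1+o(1))$ at each arrival. Put $C(h)=1-e^{-h}$ and $C_{jk}=C((k-j)\eta)$, and define
$$W_{jk}=\sum_{j<i\le k}\rho^{\,i-1-j}b_i.$$
Then $W_{jk}=W_{jl}+\rho^{l-j}W_{lk}$ for $j\le l\le k$. The vector $W_{jk}$ is $N(0,\sigma_{jk}^2\mathbf I_d)$, with $d\sigma_{jk}^2=2IC_{jk}+o(I)$.

With high probability, every $\xi$ in the window has $|\xi|^2=d(1+o(1))$, and for all $j\le l\le k$,
$$|W_{jk}|^2=2IC_{jk}+o(I),\qquad W_{jl}\cdot W_{lk}=o(I),\qquad \sum_{j<i\le l}\frac{b_i\cdot W_{ik}}{\sqrt{1+\alpha_i}}=o(I). \tag{3}$$
Indeed, these Gaussian quadratic forms have the stated means and variance $O(I^2/d)$, so a sufficiently high moment permits the union bound. Consequently $g_j(u)=b_j\cdot u-\alpha_jd/2+o(\alpha_jd)$ on $\Sigma(\delta)$.

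For $j\le l\le k$, the particles at step $j$ are independent of $W_{lk}$. The normal tail bound shows that, with high probability, all of them satisfy
$$|W_{lk}\cdot u|\le I\{2\sqrt{sC_{lk}}+o(1)\}. \tag{4}$$

**Lemma B.3.** *With high probability, for all $j<l$,*
$$z_l-z_j=-m\eta\sum(1-V)+o(1).$$
*The sum is over arrivals in steps $j+1,\dots,l$, with the variance ratio $V$ evaluated just before each arrival.*

*Proof.* At an arrival, $\log R$ increases by $Y-\alpha d/2+o(\alpha d)$, where $Y=\log\hat\pi(e^{b\cdot u})$. Let $\bar u$ be the ensemble mean and $Z=b\cdot(u-\bar u)$. Then
$$Y=b\cdot\bar u+\log(1+X),\qquad X=\hat\pi(e^Z-1-Z)\ge0.$$
Given a past in which the particles lie in $\Sigma(\delta)$, each $Z$ is normal with variance $O(\alpha d)=o(1)$. Thus $EX=\alpha dV/2+o(\alpha d)$ and $EX^2=O((\alpha d)^2)$. Since $X-X^2/2\le\log(1+X)\le X$, we get $EY=\alpha dV/2+o(\alpha d)$ and $EY^2=O(\alpha d)$.

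The sum of $\alpha d$ over the window is $O(I)$. Doob's inequality bounds the partial sums of the centered terms by $O_P(\sqrt I)$. ∎

Define the good set
$$G_j=\{u\in\Sigma(\delta):\ |W_{lk}\cdot u|\le KI\text{ for all }j\le l\le k\},$$
where $K$ is a large constant depending only on $s$. By (4), with high probability all particles are good. Let $\Gamma^\circ_{jl}$ be $\Gamma_{j+1}\cdots\Gamma_l$ restricted to paths with $u_i\in G_i$ for $j\le i<l$.

**Lemma B.4.** *With high probability the following hold for all $j\le l\le k$.*

*(a) For each fixed real $\lambda$ and all $u$,*
$$\log\Gamma^\circ_{jl}(e^{\lambda W_{lk}\cdot u_l})(u)\le(W_{jl}+\lambda\rho^{l-j}W_{lk})\cdot u+I(\lambda^2C_{lk}-1)C_{jl}+o(I).$$

*(b) Every particle $u$ at step $j$ satisfies $\log\Gamma_{jk}^\circ1(u)=W_{jk}\cdot u-IC_{jk}+o(I)$.*

*Proof.* Put $U_i=W_{il}+\lambda\rho^{l-i}W_{lk}=(1-\lambda)W_{il}+\lambda W_{ik}$, so that $U_{i-1}=b_i+\rho U_i$. For $u\in G_{i-1}$, Lemma B.1(a) applies at $F_iu$ and gives
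$$\log\Gamma_i(e^{U_i\cdot u_i})(u)=U_{i-1}\cdot u+\Delta_i+o(\eta I+\alpha_id), \tag{5}$$
where
$$\Delta_i=\frac\eta2|U_i|^2-\frac{\alpha_id}2-\frac{\rho\,U_i\cdot b_i}{\sqrt{1+\alpha_i}}$$
does not depend on $u$. The errors in (5) sum to $o(I)$. By (3),
$$\sum_{j<i\le l}\Delta_i=I\int_0^{(l-j)\eta}(\lambda^2C_{lk}-1)e^{-h}\,dh+o(I).$$
Iterating (5) proves (a), and hence the upper bound in (b).

For the lower bound, we first show that little mass leaves the good sets. The kernel $\Gamma_{j+1}\cdots\Gamma_l$ has expected total mass one and is independent of $W_{l'k'}$ for $l\le l'\le k'$. Its expected mass on $\Sigma(\delta)\setminus G_l$ is therefore $O(d^2e^{-K^2I/5})$. Lemma B.2(b) handles exits from $\Sigma(\delta)$. By Markov's inequality and a union bound, with high probability every particle $u$ at step $j$ satisfies
$$\Gamma_{jl}^\circ(1_{G_l^c})(u)\le\exp\{-(K^2/5-s-1)I\}. \tag{6}$$

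Now take $\lambda=1$, so that $U_i=W_{ik}$. By Cauchy–Schwarz, (4), (6) and part (a) with $\lambda=2$,
$$\Gamma_{jl}^\circ(e^{W_{lk}\cdot u_l}1_{G_l^c})(u)\le e^{-K'I},$$
where $K'$ can be made arbitrarily large by increasing $K$. Iterate the lower bound in (5), subtracting this loss at each step. Sums of consecutive $\Delta_i$ are at most $o(I)$, so
$$\Gamma^\circ_{jk}1(u)\ge\exp\{W_{jk}\cdot u-IC_{jk}-o(I)\}-O(d)e^{-K'I+o(I)}.$$
By (4), the second term is negligible when $K'>2\sqrt s+2$. ∎

### B.4 Ancestors and Survival

The *score* of a particle $u$ at step $j$, for horizon $k$, is $X_{jk}(u)=W_{jk}\cdot u/I$. Fix $\varepsilon\in(0,1)$. A *$(j,k)$-class* is a nonempty set consisting of all particles at step $j$ with scores in $[x,x+\varepsilon)$, for some $x\in\varepsilon\mathbb Z$. We call $x$ its *level*. If it has $N$ members, its *mass* is $f=I^{-1}\log(R_jN/S)$. By (4), there are $O(1/\varepsilon)$ classes for each $(j,k)$.

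For real $r<T$ and $r\le\tau\le T$, define the *course*
$$\Lambda_{r,T}(\tau;a,f)=f+C(\tau-r)\left\{\frac{2a}{\sqrt{C(T-r)}}-2+e^{-(T-\tau)}\right\}.$$
It is nondecreasing in $a$ and $f$. The course of a class is obtained by taking $r=j\eta$, $T=k\eta$ and $a=x/(2\sqrt{C_{jk}})$. It starts at $f$ and ends at $f+x-C_{jk}$.

Finally, let $\mu_j(N)$ be the expected $N$th largest of the $S$ values $\mathsf G\cdot u/\sqrt{2Id}$, given the ensemble at step $j$. Here $\mathsf G$ is an independent standard normal vector.

**Lemma B.5.** *With high probability the following hold throughout the window.*

*(i) All but a fraction $\varepsilon$ of the particles at step $k$ are typical, meaning that for every $j<k$ the $(j,k)$-class of their ancestor satisfies $f+x-C_{jk}\ge z_k-3\varepsilon$.*

*(ii) Along every lineage, if $j<l\le k$ and $h=(l-j)\eta\le1$, then $|X_{lk}(u_l)-X_{jk}(u_j)|\le K_0\sqrt{h+\varepsilon}$, where $K_0$ depends only on $s$.*

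*(iii) Suppose $s>0$ and $(k-j)\eta\ge\varepsilon$. If the course of a $(j,k)$-class satisfies $\Lambda(l\eta)\ge z_l-s+9\varepsilon$ for $j\le l\le k$, then $z_k\ge f+x-C_{jk}-2\varepsilon$.*

*(iv) If $(k-j)\eta\ge\varepsilon$ and $N\le S$ is a power of two, the $N$th largest value of $X_{jk}/(2\sqrt{C_{jk}})$ is within $\varepsilon$ of $\mu_j(N)$.*

*Proof.* Since $d\beta\to0$, iterating the first inequality in (2) over the window costs at most a factor of two.

(i) Apply (2), Lemma B.4(a) and Markov's inequality to the good lineages that start in a given class. With high probability, the fraction $p$ of particles at step $k$ descending from each class satisfies
$$R_kp\le\exp\{I(f+x-C_{jk}+2\varepsilon)\}.$$
Classes with $p<e^{-\varepsilon I}$, taken over all $j$, are ancestral to a fraction at most $O(d/\varepsilon)e^{-\varepsilon I}$. Every other particle is typical.

(ii) Apply the same argument to $\exp\{\pm\lambda W_{lk}\cdot(u_l-\rho^{l-j}u_j)\}$ with $\lambda=\lceil(h+\varepsilon)^{-1/2}\rceil$. Only finitely many values of $\lambda$ occur. Using (4), every lineage satisfies
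$$\lambda\,|W_{lk}\cdot(u_l-\rho^{l-j}u_j)|\le\log(SR_j/R_l)+I(2\sqrt{sh}+\lambda^2h+1).$$
By Lemma B.3, $\log(SR_j/R_l)\le(s+2)I$. The remaining part of the difference of scores is $W_{jl}\cdot u_j/I$, which is bounded by (4).

(iii) Fix a class and put
$$x_l=e^{-(l-j)\eta}\frac{C_{lk}}{C_{jk}}\,x+2C_{lk}C_{jl}.$$
Direct calculation gives
$$\Lambda(l\eta)+x_l-C_{lk}=f+x-C_{jk}. \tag{7}$$

Regress $W_{lk}$ on $W_{jk}$. The coefficient is $\rho^{l-j}\sigma_{lk}^2/\sigma_{jk}^2$. The residual $W'$ is normal, and independent of $W_{jk}$ and of the ensemble at step $j$. Call a member $u$ of the class *regular* if $|W'\cdot u|\le\varepsilon I$ for every $l$. Given the ensemble and $W_{jk}$, each member fails to be regular with probability exponentially small in $I$. By Markov's inequality, with high probability at least half of every class is regular. A regular member satisfies
$$\rho^{l-j}W_{lk}\cdot u\le I\{x_l-2C_{lk}C_{jl}+2\varepsilon+o(1)\}.$$

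Consider the paths from a regular member $u$ that have $X_{lk}(u_l)>x_l+4\varepsilon$ at a given step $l$. By Lemma B.4(a), $\Gamma^\circ_{lk}1(u_l)\le\exp\{W_{lk}\cdot u_l-IC_{lk}+o(I)\}$. Bound the indicator of the event by $\exp\{\varepsilon I(X_{lk}(u_l)-x_l-4\varepsilon)\}$, and apply Lemma B.4(a) with $\lambda=1+\varepsilon$. This bounds the $\Gamma_{jk}^\circ$-mass of these paths by
$$\exp\{W_{jk}\cdot u-IC_{jk}-\varepsilon^2I+o(I)\}.$$
Even after summing over $l$, this is negligible compared with the total mass in Lemma B.4(b).

Let $\varphi_k$ be the indicator of paths that start at a regular member, are good at steps $j,\dots,k-1$, and satisfy $X_{lk}(u_l)\le x_l+4\varepsilon$ for all $l>j$. Define functions of paths by $\varphi_{l-1}=\Gamma_l\varphi_l$, and put $Z_l=R_l\hat\pi_l\varphi_l$. The preceding estimates give
$$Z_j\ge e^{I(f+x-C_{jk}-\varepsilon)},\qquad \|\varphi_l\|_\infty\le e^{I(x_l-C_{lk}+5\varepsilon)}\quad(l>j).$$

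Condition on the data and on the algorithm through step $j$. Stop $Z_l$ just before the first step at which $\Lambda(l\eta)<z_l-s+9\varepsilon$. This is a stopping rule because $R_l$ is known at step $l-1$. Before stopping, (7) and $\beta S=e^{o(I)}$ give
$$\beta R_l\|\varphi_l\|_\infty\le e^{-\varepsilon I}Z_j.$$
By (2), the stopped process has mean at most $2Z_j$. Its total expected absolute drift is $O(d\beta)Z_j$, and its martingale part has variance $O(de^{-\varepsilon I})Z_j^2$.

Since $s>0$, $\beta$ is exponentially small in $I$. The stopped process therefore ends below $Z_j/2$ with exponentially small probability. If it is never stopped, then $R_k\ge Z_k\ge Z_j/2$ outside that event. A union bound proves (iii).

(iv) Each order statistic of $\mathsf G\cdot u/\sqrt{2Id}$ is an $I^{-1/2}$-Lipschitz function of $\mathsf G$. Take $\mathsf G=W_{jk}/\sigma_{jk}$, and use Gaussian concentration with a union bound over the $O(\log S)$ ranks and the pairs $(j,k)$. ∎

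We also need that a positive maximum is accompanied by exponentially many near-maxima. This is a simple form of the multiple peaks phenomenon for Gaussian fields (Ding, Eldan and Zhai, 2015).

**Lemma B.6.** *Consider ensembles in $\Sigma(\delta)$ with $\mu_j(1)\ge a-o(1)$, where $0<a\le\sqrt s$. Fix $0<\omega<1$, and let $N$ be the largest power of two not exceeding $e^{\omega a^2I/8}$. Then $\mu_j(N)\ge(1-\sqrt\omega)a-o(1)$.*

*Proof.* Write $\mathsf G=\sqrt{1-\omega}\,\mathsf G'+\sqrt\omega\,\mathsf G''$ with independent standard normal vectors. Divide the particles into the $N$ with the largest projections on $\mathsf G'$ and the rest. On the first group, the largest normalized projection on $\mathsf G''$ is at most $a\sqrt{\omega/8}+o_P(1)$. Concentration of the order statistics gives
$$\mu_j(1)\le\max\left\{\sqrt{1-\omega}\,\mu_j(1)+\frac{\omega a}{\sqrt8},\ \ \sqrt{1-\omega}\,\mu_j(N)+\sqrt\omega\,\mu_j(1)\right\}+o(1).$$
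As $\sqrt{1-\omega}\le1-\omega/2$, the first entry is below $\mu_j(1)$ by a positive constant. The second entry gives the result. ∎

### B.5 Identification of the Limit

Let $M\to\infty$ and $\varepsilon\to0$ so slowly that $1/\varepsilon\le I$ and that the conclusions of Lemmas B.3 and B.5 hold, together with (4) and the confinement to $\Sigma(\delta)$, on events of probability tending to one. Choose an arbitrary outcome from each event. The rest of the argument is deterministic.

Since $0\le V\le1+o(1)$, Lemma B.3 shows that every subsequence has a further subsequence along which $z_{\lfloor\tau/\eta\rfloor}$ converges locally uniformly on $\mathbb R$. The limit $z$ is nonincreasing and $1$-Lipschitz. Write $q=-z'$ at points of differentiability, and let $q_-$ and $q_+$ be its infimum and supremum over these points. We will show that $q_-=q_+=1-v(s)$.

Fix $T$ and choose any typical particle at step $k=\lfloor T/\eta\rfloor$. By Lemma B.5(ii), along a further subsequence the scores of its ancestors converge to a continuous function $x(r)$, $r\le T$, with $x(T)=0$. For $r<T$, put
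$$w=\sqrt{C(T-r)},\qquad a=\frac{x(r)}{2w}.$$
Let $f$ be any limit point of the masses of the ancestor's class at step $\lfloor r/\eta\rfloor$. A class has between $1$ and $S$ members. Together with (4) and Lemma B.5(i), this gives
$$z(r)-s\le f\le z(r),\qquad |a|\le\sqrt s,\qquad f+2aw-w^2\ge z(T). \tag{8}$$

**Lemma B.7.** *Let $s>0$ and $T'>r$. Put $w'=\sqrt{C(T'-r)}$ and $\Lambda=\Lambda_{r,T'}(\cdot\,;a,f)$. Suppose that one of the following holds:*

*(A) $\Lambda>z-s$ on $[r,T']$.*

*(B) $a>0$ and $\Lambda'>-q_-$ on $[r,T']$.*

*Then $z(T')\ge f+2aw'-w'^2$.*

*Proof.* Let $j=\lfloor r/\eta\rfloor$ and $k'=\lfloor T'/\eta\rfloor$, and suppose that the ancestor's class has $N$ members. Applying Lemma B.5(iv) to both horizons shows that at least $N/2$ particles have $X_{jk'}\ge2aw'-o(1)$. There are $e^{o(I)}$ classes, so some $(j,k')$-class has level at least $2aw'-o(1)$ and mass at least $f-o(1)$. Under (A), Lemma B.5(iii) gives the conclusion.

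Under (B), there is $c_2>0$ such that
$$\Lambda(\tau)-z(\tau)+s\ge f-z(r)+s+c_2(\tau-r).$$
If $f>z(r)-s$, then (A) holds. Otherwise $f=z(r)-s$. Lemmas B.6 and B.5(iv) then provide a $(j,k')$-class with level at least $2(1-\sqrt\omega)aw'-o(1)$ and mass at least $f+\omega a^2/8-o(1)$. Its course is at least
$$\Lambda(\tau)+\frac{\omega a^2}{8}-\frac{2\sqrt\omega\,a}{w'}(\tau-r)-o(1).$$
For small $\omega$ this exceeds $z-s$ by a positive constant. Apply Lemma B.5(iii) and let $\omega\downarrow0$. ∎

*Proof of Theorem 3.1.* If $s=0$, then (8) gives $z(T)\le z(r)-C(T-r)$. Letting $r\uparrow T$ shows that $q=1$.

Now suppose $s>0$. Let $T$ be a point of differentiability of $z$, and put $Q=q(T)$. Writing $\ell=T-r$, define
$$a^\circ(r)=w(1-Qe^\ell),\qquad f^\circ(r)=z(T)-2a^\circ(r)w+w^2,$$
$$J(r)=z(r)-f^\circ(r)=\int_r^Tq+1-e^{-\ell}-2Q(e^\ell-1). \tag{9}$$
Call $r$ *exact* if $a=a^\circ(r)$ and every limit point $f$ equals $f^\circ(r)$. By (8), $J(r)\le s$ and $|a^\circ(r)|\le\sqrt s$ at exact times. Direct calculation shows that
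$$\Lambda_{r,T}(\tau;a^\circ(r),f^\circ(r))=f^\circ(\tau),\qquad (f^\circ)'(\tau)=e^{-(T-\tau)}-2Qe^{T-\tau}. \tag{10}$$

*Step 1: a criterion for exactness.* Suppose that, for each limit point $f$, Lemma B.7 applies at $r$ for all $T'$ near $T$. By (8), the function
$$T'\mapsto z(T')-(f+2aw'-w'^2)$$
then has a local minimum equal to zero at $T$. Its derivative vanishes there. Since $dw'/dT'=e^{-\ell}/(2w)$ at $T$, this gives $Q=e^{-\ell}(1-a/w)$. Thus $r$ is exact.

For $r$ close to $T$, and $T'$ close enough to $T$, (8) shows that the course is at least $z-s/2$. Hence (A) holds and $r$ is exact. Let $(r_0,T)$ be the largest interval of exact times, where $r_0=-\infty$ is allowed.

Suppose that $r_0$ is finite. By continuity of $x$, we have $a=a^\circ(r_0)$ at $r_0$. By (8), the course from $(r,a,f)$ equals, up to a nonnegative constant, the course from $(r,a,z(T)-2aw+w^2)$. The latter and its derivative depend continuously on $(r,T')$, and by (10) they reduce to $f^\circ$ and $(f^\circ)'$ at $(r_0,T)$. If $f^\circ$ satisfied (A) or (B) on $[r_0,T]$, all times near $r_0$ would be exact. So it satisfies neither.

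*Step 2: the upper bound on $q$.* Suppose $q_+>0$, and choose $T$ with $Q\ge q_+/2$. The bound $|a^\circ|\le\sqrt s$ shows that $T-r_0$ is at most a constant $\ell_0$ depending only on $q_+$ and $s$. Since (A) fails, $J(r)\ge s$ for some $r\in[r_0,T]$. By (9),
$$s\le\psi(Q)+(q_+-Q)\ell_0.$$
Letting $Q\to q_+$ gives $s\le\psi(q_+)$. Hence $q_+\le1-v(s)$, which also holds trivially if $q_+=0$.

*Step 3: the lower bound on $q$.* Let $\ell>0$ satisfy
$$e^{-\ell}-2Qe^\ell+q_->0. \tag{11}$$
We claim that $T-\ell$ is exact. Otherwise $T-r_0\le\ell$. The left side of (11) decreases in $\ell$, so (10) gives $(f^\circ)'>-q_-$ on $[r_0,T]$. Also (11) implies $Qe^\ell<1$, so $a^\circ(r_0)>0$. Thus (B) holds, contrary to Step 1.

Exactness and (9) now give
$$s\ge q_-\ell+1-e^{-\ell}-2Q(e^\ell-1).$$
Let $Q\to q_-$. We obtain $s\ge J_{q_-}(\ell)$ for every $\ell$ with $J_{q_-}'(\ell)>0$. By concavity, $s\ge\psi(q_-)$. Hence $q_-\ge1-v(s)$.

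*Step 4: conclusion.* Every subsequential limit is $z(\tau)=-(1-v(s))\tau$. The outcomes were arbitrary elements of events of probability tending to one, so the convergence holds in probability. Lemma B.3 gives the limit for $V_i$. The limit for $B_i$ follows from $V_i+B_i=1+o(1)$. Finally, $\sum_{i=t+1}^{t+L}D_i=-Iz_{Lm}$ and $2tI/d=1/(m\eta)$, which gives the third limit. ∎

*Proof of Corollary 3.1.* For each $x\in(1,a)$, Theorem 3.1 applies at $t=\lfloor xn\rfloor$ with $L=\lceil d/m\rceil$ and with $sx$ in place of $s$. By Lemma B.2, all the $V_i$ involved are at most $2$ with high probability. The average of the window averages differs from the overall average by $O(L/n)=o(1)$. Bounded convergence completes the proof. ∎

*Proof of Corollary 3.2.* Take $T=0$. We now know that $q\equiv q^*=1-v(s)$, so Step 3 shows that $-\ell$ is exact for every $\ell<\ell^*$. Thus the class of the ancestor at lag $\ell$ has
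$$\exp\{I(s-J_{q^*}(\ell)+o(1))\}$$
members. The sequence of typical particles was arbitrary, so this holds uniformly over them.

Choose $\ell<\ell^*$ with $s-J_{q^*}(\ell)$ less than $s/2$ times the prescribed exponent. There are $e^{o(I)}$ classes, and typical particles make up a fraction $1-o(1)$ of the ensemble. The claim therefore holds at lag $\ell$. The number of ancestors cannot increase as we go back to lag $\ell^*$. ∎
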